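\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{leftmargin=2em,itemsep=2pt,topsep=4pt}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{conjthree}{Conjecture 3}
\newtheorem*{conjfour}{Conjecture 4}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\D}{D^+}

\title{\vspace{-1.2em}\textbf{Sharp Second-Derivative Conditions for ISS of Time-Delay Systems under Pointwise Dissipation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
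\begin{document}
\maketitle
\vspace{-30pt}
\begin{abstract}
A Lyapunov--Krasovskii functional with a pointwise dissipation rate does not, in general, guarantee input-to-state stability (ISS). We prove that it does, for every $\Kinf$ rate and with no growth condition on the vector field, if the functional is positively homogeneous and its derivative is Lipschitz on bounded sets. This covers all quadratic functionals. For functionals with quadratic bounds, we determine exactly how fast the Lipschitz constant of the derivative on the ball of radius $r$ may grow. Given a doubling rate $\alpha$ with $\alpha(s)=O(s^2)$ at the origin, a growth bound guarantees ISS if and only if it is $o(\log\alpha(r))$. It guarantees ISS for all rates, or global exponential stability for quadratic rates, if and only if it is bounded. The main tool is a dimension-free inequality of Grothendieck type for nonlinear functions.
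\end{abstract}

\section{Introduction and the two conjectures}
Krasovskii's stability theorem only requires a Lyapunov--Krasovskii functional (LKF) to decay at a rate determined by the present value of the solution. It was conjectured in~\cite{cpmc} that such a pointwise rate also suffices for ISS. This is Conjecture~4 of the survey~\cite{survey}, where Conjecture~3 is the analogous statement for global exponential stability (GES).

De Iuliis and Pepe~\cite{dp} recently gave a counterexample to Conjecture~4, and a uniformly globally stable one is reported in~\cite[Remark~2.19]{mwcb}. The functional of~\cite{dp} is positively homogeneous of degree two, with quadratic bounds and a quadratic rate. Unlike the functionals commonly used in applications, it is defined by a maximum and is not differentiable. This raises the question of which functionals can still be trusted when they dissipate only pointwise.

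We show that the lack of smoothness in~\cite{dp} cannot be avoided: Conjecture~4 is true for every positively homogeneous LKF whose derivative is Lipschitz on bounded sets. Without homogeneity, even $C^\infty$ smoothness is insufficient, and what matters is the growth of the second derivative. Among functionals with quadratic bounds we find the exact admissible growth for both conjectures.

The earlier positive results are of two kinds. Some relate the dissipation rate to the growth of the vector field or of an upper bound on the LKF~\cite{cpmc,ckpw,loko}. Others require the LKF to be nonincreasing whenever it dominates the input~\cite{klw,mwcb}. Our result for homogeneous functionals needs neither assumption.

The mechanism is the following. Pointwise dissipation fails to drain a large value of the LKF only if the solution consists of tall, narrow spikes. We prove that a functional with Lipschitz derivative is small on most translates of such a signal. A qualitative precursor is H\'ajek's theorem that functions on the unit ball of $c_0$ with uniformly continuous derivative are weakly continuous~\cite{hajek}. Here we need a quantitative estimate, and the translates may overlap. We obtain it from Grothendieck's inequality~\cite{pisier} and an integration by parts in the style of Stein~\cite{stein}. Our counterexamples take two ingredients from~\cite{dp}: the damping $-p-p^5$ paired with $\arctan(p^2)$, and a second state through which the input supplies energy.

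\paragraph{Notation.}
Throughout, $|\cdot|$ is the \emph{maximum} norm and the delay is $1$. Neither normalization affects the conjectures. We equip $\X=C([-1,0];\R^n)$ with $\norm\phi=\max_\theta|\phi(\theta)|$, and use $\norm\cdot$ also for the induced norms of linear and bilinear forms. With $x_t(\theta)=x(t+\theta)$, the systems under study are
\begin{equation}\label{eq:sys}
 \dot x(t)=f(x_t,u(t)),\qquad x_0=\phi\in\X,
\end{equation}
where $f:\X\times\R^m\to\R^n$ is Lipschitz on bounded sets, $f(0,0)=0$, and $u$ is measurable and locally essentially bounded. The classes $\Kinf$ and $\KL$ are the usual ones, and $\mathcal N$ is the set of continuous nondecreasing functions on $\R_{\ge0}$ that vanish at $0$. We call $\alpha\in\Kinf$ \emph{doubling} if, for some integer $\ell\ge1$, $\alpha(2s)\le2^\ell\alpha(s)$ for all $s\ge1$. In that case
\begin{equation}\label{eq:doubling}
 \alpha(ts)\le(2t)^\ell\alpha(s)\qquad(s,t\ge1).
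\end{equation}

A functional $V:\X\to\R_{\ge0}$ is an LKF if it is Lipschitz on bounded sets and there are $\underline\alpha,\overline\alpha\in\Kinf$ with
\begin{equation}\label{eq:lkf}
 \underline\alpha(|\phi(0)|)\le V(\phi)\le\overline\alpha(\norm\phi)\qquad(\phi\in\X).
\end{equation}
It has \emph{quadratic bounds} if $\underline\alpha$ and $\overline\alpha$ can be taken proportional to $s^2$. Its Driver derivative is
\[
 \D V(\phi,w)=\limsup_{h\downarrow0}\frac{V(\phi_{h,w})-V(\phi)}h,
\]
where $\phi_{h,w}(\theta)$ equals $\phi(\theta+h)$ for $\theta\le-h$ and $\phi(0)+(\theta+h)w$ for $\theta\ge-h$.

ISS means that all solutions are global and obey $|x(t)|\le\beta(\norm\phi,t)+\mu(\norm{u_{[0,t]}}_\infty)$ for fixed $\beta\in\KL$ and $\mu\in\mathcal N$. For an input-free system $\dot x(t)=f(x_t)$, GES means that $|x(t)|\le K\norm\phi e^{-\eta t}$ for fixed $K,\eta>0$.

\begin{conjthree}[{\cite[Section~8.2]{survey}}]
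An input-free system is GES whenever it has an LKF with quadratic bounds such that $\D V(\phi,f(\phi))\le-c|\phi(0)|^2$ for some $c>0$ and all $\phi\in\X$.
\end{conjthree}
\begin{conjfour}[{\cite[Section~8.3]{survey}}]
System~\eqref{eq:sys} is ISS whenever it has an LKF such that, for some $\alpha\in\Kinf$ and $\gamma\in\mathcal N$,
\begin{equation}\label{eq:diss}
 \D V(\phi,f(\phi,u))\le-\alpha(|\phi(0)|)+\gamma(|u|)\qquad(\phi\in\X,\ u\in\R^m).
\end{equation}
\end{conjfour}

\section{Regular functionals and main results}
Call $W:\X\to\R_{\ge0}$ \emph{regular} if $W(0)=0$, $W$ is Fr\'echet differentiable, and
\[
 \Lambda_W(r)=\sup\left\{\frac{\norm{DW(\phi)-DW(\psi)}}{\norm{\phi-\psi}}:\ \phi\ne\psi,\ \norm\phi,\norm\psi\le r\right\}
\]
is finite for every $r>0$. If $W$ is $C^2$, this is the supremum of $\norm{D^2W}$ on the ball of radius $r$. Since $0$ is a minimum point, $DW(0)=0$.

We consider LKFs such that, for some regular $W$ and some $\sigma\in\mathcal N$,
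\begin{equation}\label{eq:dom}
 V(\phi)\le W(\phi)+\sigma\left(|\phi(0)|+\int_{-1}^0\alpha(|\phi(s)|)\dd s\right)\qquad(\phi\in\X),
\end{equation}
where $\alpha$ is the rate in~\eqref{eq:diss}. The main case is $W=V$, $\sigma=0$. The opposite case $W=0$ is a growth condition on the LKF of the type introduced in~\cite{cpmc}. The relevant quantity is
\begin{equation}\label{eq:kappa}
 \boxed{\kappa(r)=1+\frac{r^2\Lambda_W(4r)}{\underline\alpha(r)},\qquad r>0.}
\end{equation}

\begin{theorem}[Sufficient conditions]\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let an LKF $V$ satisfy~\eqref{eq:lkf}, \eqref{eq:diss} and~\eqref{eq:dom}, and put $\delta(r)=e^{-c_0\kappa(r)}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item System~\eqref{eq:sys} is ISS, with $\beta$ and $\mu$ independent of $f$, provided that
\begin{equation}\label{eq:cond}
 \lim_{r\to\infty}\delta(r)\,\alpha\big(r\delta(r)\big)=\infty.
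\end{equation}
\item Condition~\eqref{eq:cond} holds for every $\alpha\in\Kinf$ if $\limsup_{r\to\infty}\kappa(r)<\infty$. It also holds if $\alpha$ is doubling and $\kappa(r)=o(\log\alpha(r))$ as $r\to\infty$.
\item Suppose that $\sigma=0$, that $\kappa$ is bounded on $(0,\infty)$, and that $\underline\alpha(s)$ and $\alpha(s)$ are both proportional to $s^d$ for some $d>0$. Then there are $K,\eta>0$ such that all solutions satisfy
\[
 |x(t)|\le K\norm\phi e^{-\eta t}+K\gamma(\norm{u_{[0,t]}}_\infty)^{1/d}\qquad(t\ge0).
\]
\end{enumerate}
\end{theorem}

A continuous polynomial on $\X$ is a finite sum of terms $B(\phi,\dots,\phi)$ with $B$ bounded and multilinear.

\begin{corollary}\label{cor:classes}
Conjecture~4 is true, for all $f$, $\alpha$ and $\gamma$, if the LKF is
\begin{enumerate}[label=\textup{(\roman*)}]
\item regular and positively homogeneous, in particular any continuous quadratic form; or
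\item a continuous polynomial of degree $d$ with $\liminf_{r\to\infty}\underline\alpha(r)/r^d>0$.
\end{enumerate}
\end{corollary}

Given a nondecreasing function $\lambda:\R_{\ge0}\to[1,\infty)$, let $\mathcal V_\lambda$ be the class of regular LKFs, in any dimension, that have quadratic bounds and satisfy $\Lambda_V\le C\lambda$ for some constant $C$. For bounded $\lambda$, the last requirement says that $DV$ is globally Lipschitz.

\begin{theorem}[Exact thresholds]\label{thm:sharp}
For every such $\lambda$ the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Fix a doubling $\alpha\in\Kinf$ with $\alpha(s)=O(s^2)$ as $s\to0$. Conjecture~4 is true for this rate and all $V\in\mathcal V_\lambda$ if and only if $\lambda(r)=o(\log\alpha(r))$ as $r\to\infty$.
\item Conjecture~4 is true for all $\alpha\in\Kinf$ and all $V\in\mathcal V_\lambda$ if and only if $\lambda$ is bounded.
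\item Conjecture~3 is true for all $V\in\mathcal V_\lambda$ if and only if $\lambda$ is bounded.
\end{enumerate}
In each case of failure there is a counterexample with $n=2$ and $V$ of class $C^\infty$.
\end{theorem}

For quadratic bounds and a quadratic rate, which is the setting of~\cite{dp}, a second derivative of size $o(\log\norm\phi)$ therefore guarantees ISS, while one of size $O(\log\norm\phi)$ does not.

Sections~\ref{sec:groth} and~\ref{sec:decay} prove the positive statements, and Section~\ref{sec:counter} constructs the counterexamples.

\section{Smooth functionals on sparse signals}\label{sec:groth}
\subsection{A nonlinear inequality of Grothendieck type}
We use Grothendieck's inequality in the following form, with Krivine's bound $K_G<2$ for the real constant; see~\cite{pisier}. If a real matrix satisfies $|\sum_{j,k}a_{jk}y_jz_k|\le|y||z|$ for all $y,z\in\R^J$, then all vectors $\mathbf y_j,\mathbf z_k$ in a Euclidean space satisfy
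\begin{equation}\label{eq:groth}
 \Big|\sum_{j,k}a_{jk}\langle\mathbf y_j,\mathbf z_k\rangle\Big|\le2\max_j\norm{\mathbf y_j}_2\,\max_k\norm{\mathbf z_k}_2.
\end{equation}

\begin{lemma}\label{lem:key}
Let $Q=[-4,4]^J$ and let $F\in C^1(Q)$ satisfy $F(0)=0$, $\nabla F(0)=0$ and
\begin{equation}\label{eq:C11}
 \sum_j|\partial_jF(y)-\partial_jF(z)|\le\Lambda|y-z|\qquad(y,z\in Q).
\end{equation}
Let $X$ be a random vector in $[-1,1]^J$ with $\E|X_j|\le\delta$ for all $j$, where $0<\delta<1$. Then
\begin{equation}\label{eq:key}
 \boxed{|\E F(X)|\le\frac{C_1\Lambda}{\log(1/\delta)},}\qquad C_1=2120.
\end{equation}
\end{lemma}

The coordinates of $X$ may be arbitrarily dependent, and $F$ need not be convex. For quadratic $F$, inequality~\eqref{eq:groth} directly gives the bound $\Lambda\delta$. In general the logarithm is optimal. To see this, let $X$ be a uniformly chosen coordinate vector, so that $\delta=1/J$, and let $F(y)=(J^{-1}\sum_jy_j^d)^{2/d}$ with $d$ the least even integer above $\log J$. Then $\Lambda\le2d$ and $F(X)\ge e^{-2}$.

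\begin{proof}
We combine many independent copies of $X$, with random weights, into a symmetric statistic $H$. Given the first copy and its weight, the others hardly change the mean of $F(H)$. By symmetry, the first weight hardly changes it either. Comparing a large first weight with a small one then gives the result.

\paragraph{Reductions.}
We may assume $\Lambda=1$. We may also assume $F\in C^2(Q)$. Indeed, averaging $F((1-\varepsilon)y+\varepsilon z)$ over $z$, against a smooth density supported in the interior of $Q$, preserves~\eqref{eq:C11} and approximates $F$ in $C^1(Q)$; the small affine part at $0$ can then be subtracted. Thus, on $Q$,
\begin{equation}\label{eq:Fbounds}
 \sum_j|\partial_jF(y)|\le|y|,\qquad|F(y)|\le\tfrac12|y|^2\le8,
\end{equation}
and~\eqref{eq:groth} applies to the Hessian of $F$ at each point. If $\delta>3^{-5}$, then~\eqref{eq:key} follows from $|F(X)|\le\frac12$. Otherwise set
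\[
 T=\lfloor\delta^{-1/5}\rfloor\ge3,\qquad N=T^3,\qquad L=\log T\ge\max\{1,\tfrac1{10}\log(1/\delta)\}.
\]

\paragraph{Random weights.}
On $[0,T]$ define
\[
 \tau(t)=(t+1/N)(1+t),\qquad h(t)=\frac{c}{(t+1/N)(1+t)^2},
\]
where $c$ makes $h$ a probability density. Splitting the integral at $t=1$ gives $1/c\le\log(N+1)+\frac12\le4L$. Moreover,
\begin{equation}\label{eq:stein}
 \int_t^Tz\,h(z)\dd z\le\frac c{1+t}=\tau(t)h(t).
\end{equation}
Take $t_1,\dots,t_N$ with density $h$ and copies $X^1,\dots,X^N$ of $X$, all independent. Put
\[
 Y^\pm_{lj}=\frac{T^{\max\{\pm X^l_j,0\}}-1}T,\qquad
 Z_j^\pm=1+\sum_{l=1}^Nt_lY^\pm_{lj},\qquad
 \bar Z_j^\pm=1+t_1Y^\pm_{1j}.
\]
At most one of $Y^+_{lj},Y^-_{lj}$ is nonzero, and convexity gives $0\le Y^\pm_{lj}\le(1-1/T)|X^l_j|$. Hence $1\le Z_j^\pm\le T^4$ and $1\le\bar Z_j^\pm\le T$. The vectors with components
\[
 H_j=\frac1L\log\frac{Z_j^+}{Z_j^-},\qquad\bar H_j=\frac1L\log\frac{\bar Z_j^+}{\bar Z_j^-}
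\]
therefore satisfy $|H|\le4$ and $|\bar H|\le1$. Since $\log2<1$, we also have
\begin{equation}\label{eq:ends}
 |\bar H|\le1/L\quad\text{if }t_1\le1,\qquad|\bar H-X^1|\le1/L\quad\text{if }t_1\ge T/2.
\end{equation}
Finally, let
\[
 g_{lj}=L\frac{\partial H_j}{\partial t_l}=\frac{Y^+_{lj}}{Z^+_j}-\frac{Y^-_{lj}}{Z^-_j}.
\]
The modulus $|g_{lj}|$ is nonincreasing in $t_l$ and is at most $|X^l_j|$. For $0\le Y\le1$ we have $\tau(t)Y^2\le(tY)^2+2tY+1/N$. Summing over $l$ gives $\sum_l\tau(t_l)(Y^\pm_{lj})^2\le(Z_j^\pm)^2$. Thus, for every outcome and every $j$,
\begin{equation}\label{eq:l2}
 \sum_l\tau(t_l)g_{lj}^2\le2.
\end{equation}

\paragraph{Effect of the copies $2,\dots,N$.}
Write $\E'$ for expectation conditional on $(t_1,X^1)$. We claim that
\begin{equation}\label{eq:others}
 |\E'F(H)-F(\bar H)|\le30/L.
\end{equation}
For $l\ge2$ set
\[
 \psi^\pm_{lj}=t_lY^\pm_{lj}\,\frac{\log(Z_j^\pm/\bar Z_j^\pm)}{Z_j^\pm-\bar Z_j^\pm},\qquad\psi_{lj}=\psi^+_{lj}-\psi^-_{lj},
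\]
where the quotient is extended by continuity. Then $L(H_j-\bar H_j)=\sum_{l\ge2}\psi_{lj}$. The inequality $\frac{z\log z}{z-1}\le1+\log z$, used with $z=Z_j^\pm/\bar Z_j^\pm\in[1,T^4]$, gives
\begin{equation}\label{eq:psi}
 |\psi_{lj}|\le5L\,t_l|g_{lj}|.
\end{equation}
With $H^s=\bar H+s(H-\bar H)$,
\begin{equation}\label{eq:interp}
 \E'F(H)-F(\bar H)=\frac1L\int_0^1\sum_{l\ge2}\sum_j\E'\big[\partial_jF(H^s)\psi_{lj}\big]\dd s.
\end{equation}
Fix $l\ge2$, freeze all variables except $t_l$, and define
\[
 v_{lj}=\frac1{h(t_l)}\int_{t_l}^T\psi_{lj}\big|_{t_l=z}\,h(z)\dd z.
\]
By~\eqref{eq:psi}, the monotonicity of $|g_{lj}|$, and~\eqref{eq:stein},
\begin{equation}\label{eq:v}
 |v_{lj}|\le5L\,\tau(t_l)|g_{lj}|.
\end{equation}
Since $\partial H^s_k/\partial t_l=sg_{lk}/L$, integration by parts in $t_l$ yields
\begin{equation}\label{eq:parts}
 \E'\big[\partial_jF(H^s)\psi_{lj}\big]
 =\E'\big[\partial_jF(H^s|_{t_l=0})\,\psi_{lj}\big]
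 +\frac sL\,\E'\Big[\sum_k\partial_{jk}F(H^s)\,v_{lj}g_{lk}\Big].
\end{equation}

In the first term, $H^s|_{t_l=0}$ does not depend on $(t_l,X^l)$, and $|\psi_{lj}|\le5LT|X^l_j|$. By independence and~\eqref{eq:Fbounds}, the sum of these terms over $j$ has modulus at most $20LT\delta$. Their total contribution to~\eqref{eq:interp} is at most $20NT\delta\le20/T\le20/L$.

In the second term, the Hessian is evaluated at the same point for all $l$. For each outcome we may therefore apply~\eqref{eq:groth} to the vectors
\[
 \mathbf y_j=\big(\tau(t_l)^{-1/2}v_{lj}\big)_{l\ge2},\qquad\mathbf z_k=\big(\tau(t_l)^{1/2}g_{lk}\big)_{l\ge2}.
\]
By~\eqref{eq:l2} and~\eqref{eq:v}, their norms are at most $5\sqrt2L$ and $\sqrt2$. Hence
\[
 \Big|\sum_{j,k}\partial_{jk}F(H^s)\sum_{l\ge2}v_{lj}g_{lk}\Big|\le20L,
\]
and these terms contribute at most $10/L$ to~\eqref{eq:interp}. This proves~\eqref{eq:others}.

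\paragraph{Effect of the first weight.}
Let $A$ be either $[0,1]$ or $[T/2,T]$, and let $P$ be the probability that $t_1\in A$. In both cases $P\ge c/(16T^2)$, so $NP\ge T/(64L)$. The variable $R=(NP)^{-1}\sum_l\mathbf 1_A(t_l)$ has mean $1$ and variance at most $1/(NP)$. Because $H$ is symmetric in the pairs $(t_l,X^l)$, we have $\E[F(H)\mid t_1\in A]=\E[F(H)R]$. The Cauchy--Schwarz inequality and $L^3e^{-L}\le27e^{-3}$ give
\[
 \big|\E[F(H)\mid t_1\in A]-\E F(H)\big|\le\frac8{\sqrt{NP}}\le64\sqrt{Le^{-L}}\le\frac{75}L.
\]
Together with~\eqref{eq:others}, this shows that
\[
 \big|\E[F(\bar H)\mid t_1\ge T/2]-\E[F(\bar H)\mid t_1\le1]\big|\le210/L.
\]
By~\eqref{eq:Fbounds} and~\eqref{eq:ends}, the first expectation is within $1/L$ of $\E F(X)$, and the second is within $1/L$ of $0$. Thus $|\E F(X)|\le212/L$, which implies~\eqref{eq:key}.
\end{proof}

\subsection{Averaging over a delay window}
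\begin{lemma}\label{lem:avg}
Let $W$ be regular, $r>0$ and $0<\delta<1$. If $x:[0,2]\to\R^n$ is continuous, $|x|\le r$, and $\int_0^2|x(s)|\dd s\le\delta r$, then
\[
 \int_1^2W(x_s)\dd s\le\frac{C_1r^2\Lambda_W(4r)}{\log(1/\delta)}.
\]
\end{lemma}
\begin{proof}
Take the nodes $\theta_i=-i/k$, $0\le i\le k$, and let $J=n(k+1)$. Piecewise affine interpolation at these nodes is a linear isometry $\Pi:\R^J\to\X$. Hence $F(y)=W(r\Pi y)$ satisfies the hypotheses of Lemma~\ref{lem:key} with $\Lambda=r^2\Lambda_W(4r)$. Let $s$ be uniform on $[1,2]$ and $X=(x(s+\theta_i)/r)_i$. Each coordinate of $X$ has mean modulus at most $\delta$, so~\eqref{eq:key} bounds $\E W(r\Pi X)$. As $k\to\infty$, $r\Pi X$ tends to $x_s$ uniformly in $s$, and the claim follows.
\end{proof}

\section{Decay of the functional along solutions}\label{sec:decay}
We now prove Theorem~\ref{thm:main} with $c_0=8C_1+2$. The first step shows that keeping $V$ large for one unit of time forces a large dissipation.

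\begin{lemma}\label{lem:cost}
Assume~\eqref{eq:lkf}, \eqref{eq:dom} and~\eqref{eq:cond}. There is $\rho\in\Kinf$, with $\rho(M)\le M/4$, such that the following holds. If $M>0$ and a continuous $x:[0,2]\to\R^n$ satisfies $\underline\alpha(|x(s)|)\le M$ on $[0,2]$ and $V(x_s)\ge M/2$ on $[1,2]$, then
\[
 I:=\int_0^2\alpha(|x(s)|)\dd s\ge\rho(M).
\]
Under the hypotheses of Theorem~\ref{thm:main}\textup{(iii)}, $\rho$ can be taken linear.
\end{lemma}
\begin{proof}
Put $r=\underline\alpha^{-1}(M)$, $\delta=\delta(r)$, and $\tilde\sigma(z)=z+\sigma(\alpha^{-1}(2z)+z)$, so that $\tilde\sigma\in\Kinf$. Suppose that $\tilde\sigma(I)<M/4$. By Markov's inequality, $\alpha(|x(s)|)\le2I$ on a subset of $[1,2]$ of measure at least $\frac12$. On that subset~\eqref{eq:dom} gives $W(x_s)\ge M/4$, and therefore
\[
 \int_1^2W(x_s)\dd s\ge M/8.
\]
Since $\kappa\ge1$, we have $\log(1/(3\delta))\ge8C_1\kappa(r)$. If $\int_0^2|x|\le3\delta r$, Lemma~\ref{lem:avg} would bound the same integral by $r^2\Lambda_W(4r)/(8\kappa(r))<M/8$. Hence $\int_0^2|x|>3\delta r$. As $|x|\le r$, the set where $|x|>\delta r$ has measure at least $\delta$, and $I\ge\delta\alpha(\delta r)$. In all cases,
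\[
 I\ge\min\big\{\tilde\sigma^{-1}(M/4),\ \delta(r)\alpha(r\delta(r))\big\}.
\]
The right-hand side is at most $M/4$. It is bounded away from zero for $M$ in compact subsets of $(0,\infty)$, and tends to infinity by~\eqref{eq:cond}. It therefore has a $\Kinf$ minorant $\rho$. In case (iii), $\tilde\sigma$ is the identity, $\inf_r\delta(r)>0$, and $\alpha(r\delta(r))$ is proportional to $\delta(r)^dM$, so there is a linear minorant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By causality it is enough to treat bounded inputs. Put $\bar\gamma=\gamma(\norm u_\infty)$ and $\nu(t)=V(x_t)$. On the interval of existence,
\begin{equation}\label{eq:balance}
 \nu(t')+\int_t^{t'}\alpha(|x(s)|)\dd s\le\nu(t)+\bar\gamma(t'-t)\qquad(0\le t\le t').
\end{equation}
For $C^1$ initial histories this follows by integrating~\eqref{eq:diss}, and it extends to all histories by continuous dependence~\cite[Theorems~2--4]{survey}. In particular, solutions are bounded on bounded intervals and hence global.

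Fix $t\ge0$ and let $M=\nu(t)+2\bar\gamma$. Then $\underline\alpha(|x(s)|)\le\nu(s)\le M$ on $[t,t+2]$. If $\nu(s)\le M/2$ for some $s\in[t+1,t+2]$, then $\nu(t+2)\le M/2+\bar\gamma$. Otherwise Lemma~\ref{lem:cost} and~\eqref{eq:balance} give $\nu(t+2)\le M-\rho(M)$. In both cases $\nu(t+2)\le M-\rho(M)+\bar\gamma$. The samples $\nu_k=\nu(2k)$ thus satisfy
\begin{equation}\label{eq:discrete}
 \boxed{\nu_{k+1}\le\nu_k-\rho(\nu_k)+3\bar\gamma.}
\end{equation}
Let $\nu_*=\rho^{-1}(6\bar\gamma)$. Whenever $\nu_k\ge\nu_*$, we get $\nu_{k+1}\le\nu_k-\rho(\nu_k)/2$. Consequently the sequence cannot leave $[0,\nu_*+3\bar\gamma]$. Before entering this interval it decreases and satisfies $\nu_k+k\rho(\nu_k)/2\le\nu_0$. Let $\beta_0(\cdot,t)$ be the inverse of $z\mapsto z+t\rho(z)/2$, so that $\beta_0\in\KL$. Using~\eqref{eq:balance} between samples, we obtain
\[
 V(x_t)\le\beta_0\big(V(\phi),\max\{t/2-1,0\}\big)+\rho^{-1}(6\bar\gamma)+5\bar\gamma.
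\]
ISS now follows from~\eqref{eq:lkf}. None of the functions involved depends on $f$.

(ii) If $\kappa$ is bounded at infinity, then $\delta(r)$ is bounded away from zero there, and~\eqref{eq:cond} is clear. In the second case, $\delta(r)=\alpha(r)^{-o(1)}$. By~\eqref{eq:doubling}, $\alpha$ grows at most polynomially, so $r\delta(r)\ge1$ for large $r$. A second use of~\eqref{eq:doubling} gives
\[
 \delta(r)\alpha(r\delta(r))\ge2^{-\ell}\delta(r)^{\ell+1}\alpha(r)\to\infty.
\]

(iii) Here $\rho(M)=cM$ with $0<c\le\frac14$, and~\eqref{eq:discrete} gives $\nu_k\le(1-c)^k\nu_0+3\bar\gamma/c$. Moreover,
\[
 \nu_0\le W(\phi)\le\tfrac12\Lambda_W(\norm\phi)\norm\phi^2\le\tfrac12(\sup\kappa)\,\underline\alpha(\norm\phi).
\]
The estimate follows from~\eqref{eq:balance} and the lower bound in~\eqref{eq:lkf}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes} and of sufficiency in Theorem~\ref{thm:sharp}]
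Take $W=V$ and $\sigma=0$. If $V$ is positively homogeneous of degree $d$, then $V(\phi)\ge\underline\alpha(1)|\phi(0)|^d$ and $\Lambda_V(r)=r^{d-2}\Lambda_V(1)$. With this lower bound, $\kappa$ is constant. If $V$ is a polynomial of degree $d$, then $\Lambda_V(r)=O(r^{d-2})$ at infinity, so $\kappa$ is bounded there under the stated assumption. If $V\in\mathcal V_\lambda$, then $\kappa(r)\le C\lambda(4r)$ for all $r>0$; also, $\log\alpha(4r)\sim\log\alpha(r)$ when $\alpha$ is doubling. Theorem~\ref{thm:main} now gives all the claims.
\end{proof}

\section{Counterexamples beyond the thresholds}\label{sec:counter}
It remains to prove necessity in Theorem~\ref{thm:sharp}. Let $n=2$. As in~\cite{dp}, the components of a history are denoted by $\pi,\zeta$, their values at $0$ by $p,q$, and the components of the input by $a,b$. The letter $C$ stands for constants independent of the history and of the index $k$.

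The construction uses amplitudes $A_k\ge1$ and even integers $d_k\ge2$, $k\ge1$, chosen later so that
\begin{equation}\label{eq:seq}
 d_{k+1}\ge2d_k,\qquad A_{k+1}\ge4^{d_{k+1}/d_1}A_k,\qquad d_k\le C\lambda(A_k/16).
\end{equation}
In particular, $A_{k+1}\ge16A_k$.

\subsection{The functional and its bounds}
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Fix also a smooth convex $\omega$ with $\omega(z)=1$ for $z\le1$ and $\omega(z)=z/2$ for $z\ge3$; mollifying $\max\{1,z/2\}$ gives one. For $z\ge0$, convexity implies
\[
 0\le\omega'\le\tfrac12,\qquad0\le\omega-z\omega'\le1,\qquad\max\{1,z/2\}\le\omega\le1+z/2.
\]
Define
\[
 N_k(\phi)=\Big(p^{d_k}+\int_{-1}^0\pi(s)^{d_k}\dd s\Big)^{1/d_k},\qquad
 s_k=A_k\chi(N_k/A_k),\qquad S=1+\sum_ks_k^2,
\]
and, with $G(p,S)=S\,\omega(p^2/S)$,
\begin{equation}\label{eq:V}
 \boxed{V(\phi)=G(p,S(\phi))-1+\arctan(p^2)+q^2.}
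\end{equation}

\begin{lemma}\label{lem:V}
Under~\eqref{eq:seq}, $V$ is of class $C^\infty$ and belongs to $\mathcal V_\lambda$.
\end{lemma}
\begin{proof}
The functional $N_k$ is the $L^{d_k}$ norm of $\pi$ for a measure of mass $2$. Hence $N_k\le2\norm\phi$, and only the indices with $A_k\le16r$ contribute on the ball of radius $r$. Each $s_k$ is a smooth function of the continuous polynomial $N_k^{d_k}$. Thus $V$ is $C^\infty$, with all derivatives bounded on bounded sets.

We have $\max\{0,p^2/2-1\}\le G-1\le S-1+p^2/2$ and $S-1\le512\norm\phi^2$. Since $\arctan z\ge z/4$ on $[0,4]$, it follows that
\[
 \tfrac14|\phi(0)|^2\le V(\phi)\le515\norm\phi^2.
\]

Where $N_k>0$, we have $\norm{DN_k}\le2$, and H\"older's inequality gives
\[
 0\le D^2N_k(\phi)[\psi,\psi]\le(d_k-1)\frac{N_k(\psi)^2}{N_k(\phi)}.
\]
Therefore $0\le s_k\le A_k$, $\norm{Ds_k}\le C$ and $\norm{D^2s_k}\le Cd_k/A_k$. Let $\Sigma(r)=\sum_{A_k\le16r}d_k$. This sum dominates the number of its terms, and $\Sigma(r)\le C\lambda(r)$ by~\eqref{eq:seq}. On the ball of radius $r$ we obtain
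\[
 \norm{DS}^2\le C\Big(\sum_ks_k\Big)^2\le CS\,\Sigma(r),\qquad\norm{D^2S}\le C\Sigma(r).
\]
With $z=p^2/S$,
\[
 G_S=\omega-z\omega',\qquad G_{pp}=2\omega'+4z\omega'',\qquad G_{pS}=-2pz\omega''/S,\qquad G_{SS}=z^2\omega''/S.
\]
Since $\omega''$ is supported in $[1,3]$, these four quantities are bounded in modulus by $1$, $C$, $CS^{-1/2}$ and $C/S$. The chain rule gives $\norm{D^2V}\le C(1+\Sigma(r))\le C\lambda(r)$.
\end{proof}

\subsection{The dynamics and a Driver estimate}
Let $c_k(\phi)$ be the partial derivative of $G(p,S)$ with respect to the variable $N_k^{d_k}$. It is nonnegative because $G_S\ge0$, and it vanishes when $\chi'(N_k/A_k)=0$. Along $\phi_{h,w}$, the right derivative of $N_k^{d_k}$ at $h=0$ is $d_kp^{d_k-1}w_1+p^{d_k}-\pi(-1)^{d_k}$. Hence
\begin{align}
 \D V(\phi,w)&=2g(\phi)w_1+2qw_2+\sum_kc_k(\phi)\big(p^{d_k}-\pi(-1)^{d_k}\big),\label{eq:driver}\\
 g(\phi)&=\frac p{1+p^4}+p\,\omega'(p^2/S)+\frac12\sum_kc_k(\phi)d_kp^{d_k-1}.\notag
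\end{align}
Let $\xi:\R\to\R$ be locally Lipschitz with $\xi(z)(1+z^4)\ge1$, and let $B=B(\phi,u)$ be any real functional that is Lipschitz on bounded sets. Consider
\begin{equation}\label{eq:counter}
 \boxed{\begin{aligned}
 \dot p&=-\xi(p)(p+p^5)+Bq,\\
 \dot q&=-(1+\xi(q))q+a-Bg(x_t).
 \end{aligned}}
\end{equation}
The right-hand side $f$ is Lipschitz on bounded sets, and $f(0,0)=0$. When $w=f(\phi,u)$ is inserted in~\eqref{eq:driver}, the terms containing $B$ cancel. Also,
\[
 2g(\phi)\,\xi(p)(p+p^5)\ge2\xi(p)p^2+\sum_kc_k(\phi)p^{d_k}.
\]
Using $2q(a-q)\le a^2$, we conclude that, whatever the choice of $B$,
\begin{equation}\label{eq:counterdiss}
 \D V(\phi,f(\phi,u))\le-2\xi(p)p^2-2\xi(q)q^2+a^2.
\end{equation}

Next we identify solutions whose first component is a train of spikes. Fix a smooth $\vartheta:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Let $p_k$ be the $1$-periodic function with
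\[
 p_k(t)=A_k\vartheta(2^{d_k}t)\qquad(0\le t\le1).
\]

\begin{lemma}\label{lem:train}
Let $E\ge3$ be a $C^1$ function on a time interval starting at $0$. Put $q=(E-\arctan(p_k^2))^{1/2}\ge1$, and extend $q$ continuously to $[-1,0]$. Then $(p_k,q)$ solves~\eqref{eq:counter} on that interval, provided that along it
\begin{equation}\label{eq:match}
 B=\frac{\dot p_k+\xi(p_k)(p_k+p_k^5)}q,\qquad
 \dot E=-2\xi(p_k)p_k^2-2(1+\xi(q))q^2+2aq.
\end{equation}
\end{lemma}
\begin{proof}
Every window of length one contains a set of measure $2^{-d_k-1}\ge4^{-d_k}$ on which $p_k=A_k$. By~\eqref{eq:seq}, along the curve,
\[
 N_j\ge4^{-d_k/d_j}A_k\ge A_j/4\quad(j\le k),\qquad N_j\le2A_k\le A_j/8\quad(j>k).
\]
Thus every $c_j$ vanishes, and
\begin{equation}\label{eq:S}
 S\ge A_k^2\ge p_k^2.
\end{equation}
It follows that $g=p_k/(1+p_k^4)$, and so $\dot E=2q\dot q+2g\dot p_k$. The first identity in~\eqref{eq:match} is the first equation of~\eqref{eq:counter}. Substituting both identities in the expression for $\dot E$ and dividing by $2q$ gives the second equation.
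\end{proof}

\subsection{Large periodic solutions under bounded inputs}
Let $\alpha$ be as in Theorem~\ref{thm:sharp}(i), and suppose that $\lambda$ is not $o(\log\alpha)$. By~\eqref{eq:doubling}, for a suitable $C$ the set
\[
 \mathcal A=\{A\ge1:\ 1\le\log_2\alpha(A)\le C\lambda(A/16)\}
\]
is unbounded. For $A\in\mathcal A$, let $d(A)$ be the least even integer with $2^{d(A)}\ge\alpha(A)$. Then $d(A)\to\infty$ as $A\to\infty$, and
\[
 d(A)\le3\log_2\alpha(A),\qquad2^{d(A)}\le4\alpha(A)\le CA^\ell.
\]
Choose $A_1\in\mathcal A$ with $d(A_1)\ge4\ell$. Since $4^{d(A)/d(A_1)}\le CA^{1/2}$, we can choose $A_2,A_3,\ldots\in\mathcal A$ recursively so that~\eqref{eq:seq} holds with $d_k=d(A_k)$.

Take
\[
 \xi(z)=\frac c{1+z^2}\Big(1+\int_{|z|}^{|z|+1}\alpha(s)\dd s\Big),\qquad B=S(\phi)^{\ell+3}\,b.
\]
Because $\alpha(s)=O(s^2)$ at the origin, a large enough $c\ge2$ ensures both $\xi(z)(1+z^4)\ge1$ and $\xi(z)z^2\ge\alpha(|z|)$. Hence~\eqref{eq:counterdiss} gives~\eqref{eq:diss} with the prescribed $\alpha$ and $\gamma(s)=s^2$.

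For $|z|\le A_k$, the doubling property gives $\xi(z)(1+z^2)\le C\alpha(A_k)$. The dissipation over one spike is therefore bounded independently of $k$:
\[
 e_k:=\int_0^1\xi(p_k)p_k^2\dd t\le C\alpha(A_k)2^{-d_k}\le C_2.
\]
The function
\[
 E_k(t)=3+2C_2+2\int_0^t\big(e_k-\xi(p_k)p_k^2\big)\dd s
\]
is $1$-periodic, with values in $[3,3+4C_2]$. Let $q_k=(E_k-\arctan(p_k^2))^{1/2}$ and apply the inputs
\[
 a_k=(1+\xi(q_k))q_k+\frac{e_k}{q_k},\qquad
 b_k=\frac{\dot p_k+\xi(p_k)(p_k+p_k^5)}{S^{\ell+3}q_k},
\]
where $S$ is evaluated along $(p_k,q_k)$. Both identities~\eqref{eq:match} hold, so $(p_k,q_k)$ is a periodic solution.

The inputs $a_k$ are bounded uniformly in $k$. The numerator of $b_k$ has modulus at most $CA_k^{\ell+5}$, so by~\eqref{eq:S} the inputs $b_k$ are uniformly bounded as well. If the system were ISS, we would have $A_k\le\limsup_{t\to\infty}|x(t)|\le\mu(C)$ for every $k$, which is impossible. This completes the proof of Theorem~\ref{thm:sharp}(i).

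For part (ii), let $\lambda$ be unbounded. Choose $0=r_0<r_1<\cdots$ with increasing gaps and $\lambda(r_k)\ge k+1$. The piecewise affine function with $\tilde\alpha(r_k)=k$ is concave, of class $\Kinf$, and at most $\lambda$. The rate $\alpha=\tilde\alpha^2$ is doubling and $O(s^2)$ at the origin, and $\log\alpha\le2\lambda$. Part (i) then supplies a counterexample in $\mathcal V_\lambda$.

\subsection{Arbitrarily long transients without input}
For part (iii), let $\lambda$ be unbounded and set $d_k=2^{k+3}\ge16k$. Choose the $A_k$ recursively, so large that~\eqref{eq:seq} holds and, with $A_0=0$,
\[
 \tfrac12e^{-4k}A_k^2\ge3+A_{k-1}^2.
\]
In~\eqref{eq:counter} take $\xi=1$, $a=0$ and $B=\Theta(q^2+\arctan(p^2))$, where the locally Lipschitz function $\Theta$ is defined below. The system has no input, and by~\eqref{eq:counterdiss} it satisfies the hypotheses of Conjecture~3.

On $[0,k]$, let $E_k$ solve the linear equation
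\[
 \dot E_k=-4E_k+4\arctan(p_k^2)-2p_k^2,\qquad E_k(0)=A_k^2,
\]
which is the second identity in~\eqref{eq:match}. Variation of constants gives
\[
 E_k(t)\ge A_k^2\big(e^{-4k}-2k\,2^{-d_k}\big)\ge\tfrac12e^{-4k}A_k^2\ge3+A_{k-1}^2.
\]
Thus $q_k=(E_k-\arctan(p_k^2))^{1/2}\ge1$, and $\dot E_k=-4q_k^2-2p_k^2\le-4$. It follows that $E_k$ maps $[0,k]$ diffeomorphically onto an interval $I_k\subset[3+A_{k-1}^2,A_k^2]$. These compact intervals are disjoint and tend to infinity. Define $\Theta$ on $I_k$ by
\[
 \Theta(E_k(t))=\frac{\dot p_k(t)+p_k(t)+p_k(t)^5}{q_k(t)}\qquad(0\le t\le k).
\]
Extend it affinely across the gaps and by a constant to the left of $I_1$. The resulting function is locally Lipschitz.

Since $p_k(0)=0$, we have $q_k(0)=A_k$. By Lemma~\ref{lem:train}, $(p_k,q_k)$ is on $[0,k]$ the solution starting from the history $\phi_k$ with components $p_k|_{[-1,0]}$ and $A_k$. This history has norm $A_k$, and $|x(t)|\ge A_k$ at some $t\in[k-1,k]$. A GES estimate would give $1\le Ke^{-\eta(k-1)}$ for every $k$. Hence the system is not GES, and Theorem~\ref{thm:sharp} is proved.

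\section{Conclusions}
Pointwise dissipation certifies ISS, for any $\Kinf$ rate and without growth conditions on the dynamics, when the LKF is quadratic or, more generally, regular and positively homogeneous. Among regular LKFs with quadratic bounds, a growth bound on the second derivative makes Conjectures~3 and~4 of~\cite{survey} true exactly when it is bounded. For ISS with a given doubling rate $\alpha$ that is $O(s^2)$ at the origin, the exact allowance is $o(\log\alpha)$.

We do not know whether Conjecture~4 holds for homogeneous LKFs whose derivative is only uniformly continuous on bounded sets.

\end{document}
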